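# Holes in a $d$-dimensional Fermi gas: a sandpile bound in every box and the exact rate for convex holes in the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $Q$ that a bounded region $A$ contains no particle in the ground state of noninteracting fermions with Fermi wave number $k_F$, in any dimension $d$. Let $S$ be the integral over $A$ of the distance to the region left to the fermions. It is the volume of the largest sandpile of unit slope standing on $A$. For every box with hard walls and every fixed hole we prove that $-\ln Q\ge (c_dS-o(1))\,k_F^{d+1}$ as $k_F\to\infty$, with an explicit constant $c_d$. We prove that equality holds for every bounded convex hole in the infinite gas. Equality also holds in a half-space and in a wedge of angle $\pi/m$, provided that the hole and its mirror images form a convex set. It extends to shrinking holes of these kinds, much larger than $1/k_F$, in any box that locally coincides with one of these geometries.

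---

A Fermi gas at zero temperature strongly resists the formation of empty regions. In one dimension, an interval of length $2R$ is empty with probability $\exp[-(\frac12+o(1))(k_FR)^2]$. This is the large gap law of random matrix theory, found by Dyson [1] and proved by Widom [2]. For a spherical hole in dimension $d$, Torquato, Scardicchio and Zachary [3] conjectured that the exponent grows as $R^{d+1}$.

Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [4] studied the gas near a hard wall. They obtained its correlation kernel by the method of images. For a spherical box they found that the probability of an empty layer along the wall has a large deviation regime of order $k_F^{d+1}$. Gouraud, Le Doussal and Schehr [5] then computed the rate for a spherical hole in the bulk, and this was recently extended to low temperature [6].

These computations use rotational symmetry to split the gas into independent one-dimensional systems. What determines the cost of a hole that has no symmetry? At a soft edge this was pointed out as a difficult problem in [7]. For ensembles built from polynomials, pluripotential theory expresses such rates as Monge–Ampère energies [8, 9], which are rarely explicit. To our knowledge, no closed formula was available for the Fermi gas even for a square or a triangle.

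In this Letter we show that one geometric quantity bounds the rate for all holes and gives it exactly for convex holes in the bulk.

We set $\hbar^2/2m=1$ and write $k=k_F$. The box $\mathcal D\subset\mathbb R^d$ is any open set, bounded or not, and $H=-\Delta$ has Dirichlet boundary conditions. In the ground state, the positions form the determinantal process with kernel $K=\mathbf 1(H\le k^2)$. A hole is a bounded Borel set $A\subsetneq\mathcal D$. It is empty with probability
$$
Q_{\mathcal D}(A)=\det(1-K_A),\qquad K_A=\mathbf 1_AK\mathbf 1_A .
$$
Define
$$
h_A(x)=\operatorname{dist}(x,\mathcal D\setminus A),\qquad S_{\mathcal D}(A)=\int_A h_A(x)\,dx,\qquad c_d=\frac{v_{d+1}}{(2\pi)^d}=\frac{2}{(d+1)!\,v_d},\tag{1}
$$
where $v_n$ is the volume of the unit ball in $\mathbb R^n$. Thus $c_1=\frac12$, $c_2=\frac1{3\pi}$ and $c_3=\frac1{16\pi}$. The graph of $h_A$ is the highest pile of unit slope on $A$. The pile falls to zero where the hole meets the gas, and it may lean against the walls.

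**Theorem 1 (any box, any hole).** *Let $\bar N=\operatorname{Tr}K_A$ be the mean number of fermions in $A$, and let $h^*=\sup h_A$. For every $k>0$,*
$$
-\ln Q_{\mathcal D}(A)\ \ge\ 2\operatorname{Tr}\big[h_A\,(k^2-H)_+^{1/2}\big]-5\bar N\sqrt{kh^*}.\tag{2}
$$
*Consequently, for fixed $\mathcal D$ and $A$,*
$$
\liminf_{k\to\infty}\ -k^{-(d+1)}\ln Q_{\mathcal D}(A)\ \ge\ c_d\,S_{\mathcal D}(A).\tag{3}
$$

To treat the bulk and the walls together, let $G$ be a finite reflection group of $\mathbb R^d$ and let $\mathcal W$ be one of its open chambers. The trivial group gives $\mathcal W=\mathbb R^d$. One reflection gives the half-space, where $K$ is the hard edge kernel of [4]. Dihedral groups give the wedges of angle $\pi/m$.

Call $A\subset\mathcal W$ *convex with its images* if $A=\tilde A\cap\mathcal W$ for a nonempty, bounded, open, convex, $G$-invariant set $\tilde A$. In $\mathbb R^d$ these are simply the bounded open convex sets.

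**Theorem 2 (sandpile law).** *If $A\subset\mathcal W$ is convex with its images, then*
$$
\lim_{k\to\infty}\ -k^{-(d+1)}\ln Q_{\mathcal W}(A)\ =\ c_d\int_A\operatorname{dist}(x,\mathcal W\setminus A)\,dx .\tag{4}
$$

**Theorem 3 (independence of the box).** *Let $A$ be as in Theorem 2. Let $\mathcal D$ be any open set that coincides with $\mathcal W$ in a neighbourhood of the origin. Then*
$$
-\ln Q_{\mathcal D}(\delta A)\sim c_d\,S_{\mathcal W}(A)\,(k\delta)^{d+1}\qquad\text{as }\delta\to0,\ k\delta\to\infty ,
$$
*with no further relation between $k$ and $\delta$.*

Theorem 3 applies at every interior point of every box, and at the faces, edges and corners of a rectangular box. Since $\delta$ may tend to zero arbitrarily slowly, it reaches the start of the large deviation regime. We now give some consequences and describe the mechanism. Complete proofs are in the Supplementary Material.

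*Spherical box.* Let $Q_d(w,N)$ be the probability that all fermions in the unit ball lie within radius $w$, as in [4]. Here $h_A(x)=(|x|-w)_+$, and (3) gives, for all $0<w<1$,
$$
\liminf_{k\to\infty}-\frac{\ln Q_d(w,N)}{k^{d+1}}\ \ge\ \frac{2}{(d+1)!}\left[\frac{d+w^{d+1}}{d+1}-w\right].\tag{5}
$$
As $w\to1$, the right side behaves as $\frac{d}{(d+1)!}(1-w)^2$. This is exactly the tail of the intermediate deviation function found in [4]. At fixed $w$ the bound need not be attained. For $d=1$, the rate given in [4] is $-\frac4{\pi^2}\ln\sin\frac{\pi w}2$, which exceeds $(1-w)^2/2$.

*Other shapes.* A ball of radius $R$ in the bulk has $S=v_dR^{d+1}/(d+1)$, so (4) recovers the constant $2/[(d+1)^2\,d!]$ of [5]. A polytope whose faces all touch an inscribed ball of radius $\rho$, such as a simplex or a cube, has $S=\rho|A|/(d+1)$.

In the plane, an $a\times b$ rectangle gives
$$
-\ln Q\sim\frac{a^2(3b-a)}{36\pi}\,k^3\quad(b\ge a),\qquad\qquad -\ln Q\sim\frac{a^2(3b-2a)}{18\pi}\,k^3\quad(b\ge2a).
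$$
The first formula holds in the bulk. The second holds when a side of length $b$ lies on a straight wall.

In the bulk, $S=\int_0^\infty|\{h_A>t\}|\,dt$, and the Brunn–Minkowski inequality gives $|\{h_A>t\}|^{1/d}\le(|A|^{1/d}-t\,v_d^{1/d})_+$. Hence the ball has the largest rate among convex holes of given volume.

Finally, $Q$ is unchanged when position and momentum are exchanged. A spherical hole of radius $R\to\infty$ in a gas with any bounded convex Fermi sea $\Gamma$ therefore has $-\ln Q\sim c_dR^{d+1}\int_\Gamma\operatorname{dist}(\xi,\partial\Gamma)\,d\xi$.

*General domain.* A hole is improbable because it supports many functions whose component above the Fermi level is exponentially small. Consider the operator $\cos(r\sqrt{H-k^2})$. By finite propagation speed, used as in [10], it enlarges supports by at most $r$. It is a contraction above the Fermi level, and it amplifies by $\cosh(r\sqrt{k^2-H})$ below it.

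This yields an exact inequality for the cost of thickening any hole by $r$. Building $A$ from the level sets of $h_A$, one layer at a time, gives (2).

*Convex holes.* The converse uses a different argument. The derivative of $-\ln Q$ in $k$ is an integral over the Fermi surface, whose integrand solves an extremal problem for a single function. We take a scaling limit of this problem at a point $k\theta$ of the Fermi surface, following Lubinsky's use of normal families [11].

The limit is controlled by the maximum principle on complex hyperbolas, one family for each pair of faces of a polytope. Complex conics play a similar role for the extremal functions of convex bodies [12]. Our hyperbolas are orbits of Lorentz boosts, and the analyticity used is that behind the Bisognano–Wichmann theorem [13]. The result involves the shadows of the sets $\{h_A\ge t\}$ in the direction $\theta$. Averaging over $\theta$ with Cauchy's surface area formula returns exactly $c_dS$.

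In conclusion, the volume of a sandpile bounds the cost of every hole in every box, and it gives the exact cost for convex holes in the bulk and for holes at flat walls that are convex with their images. We have not proved a matching bound at curved walls, for nonconvex holes, or for holes of fixed size in a finite box. The example after (5) shows that equality can fail in the last case.

---

# Supplementary Material

## A) The bound in a general domain

We use two standard facts about the Dirichlet Laplacian on an arbitrary open set.

First, its heat kernel is bounded by the free one. Since $K\le e^{1-H/k^2}$, this gives
$$
\operatorname{Tr}K_A\le e\,(k^2/4\pi)^{d/2}|A| .\tag{6}
$$

Second, waves travel at speed at most one [14]. If $f$ vanishes outside $A$, then $\cos(t\sqrt H)f$ vanishes at distance greater than $|t|$ from $A$.

We write $\Lambda=(k^2-H)_+^{1/2}$, so that $0\le\Lambda\le kK$.

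### A.1) Thickening a hole

**Proposition 1.** *Let $r>0$. Let $A,A'\subset\mathcal D$ be bounded Borel sets with $A'\supset\{x\in\mathcal D:\operatorname{dist}(x,A)\le r\}$. Then*
$$
Q_{\mathcal D}(A')\le Q_{\mathcal D}(A)\,\exp\big(-2\operatorname{Tr}[\mathbf 1_A\ln\cosh(r\Lambda)]\big).\tag{7}
$$

*Proof.* The function $s\mapsto\cos(r\sqrt{s^2-k^2})-\cos(rs)$ is even, entire of exponential type at most $r$, and $O(1/|s|)$ on the real axis. By the Paley–Wiener theorem it is the cosine transform of a function in $L^2(0,r)$. Finite propagation speed then shows that
$$
M=\cos\big(r\sqrt{H-k^2}\big)
$$
maps $L^2(A)$ into $L^2(A')$. The operator $M$ commutes with $K$. It has norm at most one on the range of $1-K$, and it equals $\cosh(r\Lambda)\ge1$ on the range of $K$.

Let $f_1,f_2,\dots\in L^2(A)$ be the orthonormal eigenfunctions of $K_A$ with nonzero eigenvalues $t_1\ge t_2\ge\cdots$, and keep the first $n$ of them. Let $B_+$ and $B_-$ be the Gram matrices of the vectors $KMf_j$ and $(1-K)Mf_j$. The vectors $Kf_j$ are orthogonal and nonzero, so $B_+>0$. Also
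$$
0\le B_-\le D:=\operatorname{diag}(1-t_1,\dots,1-t_n).
$$

The functions $Mf_j$ span an $n$-dimensional subspace of $L^2(A')$. By the min–max principle, $Q_{\mathcal D}(A')$ is at most the determinant of the compression of $1-K$ to this subspace. Therefore
$$
Q_{\mathcal D}(A')\le\frac{\det B_-}{\det(B_-+B_+)}\le\frac{\det D}{\det(D+B_+)} .
$$
For the second inequality, note that $\det B/\det(B+B_+)=\prod_i\beta_i/(1+\beta_i)$, where the $\beta_i$ are the eigenvalues of $B_+^{-1/2}BB_+^{-1/2}$. This product increases with $B$.

Since $\cosh(r\Lambda)=1$ on the range of $1-K$, the matrix $D+B_+$ is the compression of $\cosh^2(r\Lambda)$ to the span of $f_1,\dots,f_n$. Apply Jensen's inequality to each vector of an orthonormal eigenbasis of this compression. It gives
$$
\ln\det(D+B_+)\ge2\sum_{j\le n}\langle f_j,\ln\cosh(r\Lambda)f_j\rangle .
$$

Now let $n$ increase to the rank of $K_A$. Then $\det D\to Q_{\mathcal D}(A)$. A function $f\in L^2(A)$ in the kernel of $K_A$ satisfies $Kf=0$, hence $\ln\cosh(r\Lambda)f=0$. The last sum therefore tends to the trace in (7). ∎

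### A.2) Proof of Theorem 1

We may assume $h^*>0$. For $j\ge1$ put $E_j=\{x\in\mathcal D:h_A(x)\ge jr\}$. These sets lie in $A$ and are empty for large $j$. Since $h_A$ is 1-Lipschitz, Proposition 1 applies to each pair $E_{j+1}\subset E_j$.

Multiplying these inequalities and using $Q_{\mathcal D}(A)\le Q_{\mathcal D}(E_1)$, we get
$$
-\ln Q_{\mathcal D}(A)\ge2\operatorname{Tr}[\,p\,\ln\cosh(r\Lambda)],\qquad p=\sum_{j\ge2}\mathbf 1_{E_j}.
$$
Here $h_A-2r\mathbf 1_A\le rp\le h^*\mathbf 1_A$, and $\ln\cosh(r\Lambda)\ge r\Lambda-(\ln2)K$. Hence
$$
-\ln Q_{\mathcal D}(A)\ge2\operatorname{Tr}[h_A\Lambda]-\Big(4rk+\frac{2h^*\ln2}{r}\Big)\bar N .
$$
The choice $r=\frac12\sqrt{h^*/k}$ gives (2), because $2+4\ln2<5$.

By (6), the last term of (2) is $O(k^{d+1/2})$. For the first term, recall that $(4\pi t)^{d/2}e^{-tH}(x,x)$ is at most one and tends to one as $t\to0$, for every $x\in\mathcal D$. Dominated convergence and Karamata's Tauberian theorem [15] give
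$$
\operatorname{Tr}[h_A\mathbf 1(H\le E)]\sim(2\pi)^{-d}v_d\,E^{d/2}\,S_{\mathcal D}(A)\qquad(E\to\infty).
$$
Integrating against $(k^2-E)^{-1/2}dE$ over $(0,k^2)$, we obtain
$$
2\operatorname{Tr}[h_A\Lambda]\sim 2S_{\mathcal D}(A)\int_{|\xi|<k}\sqrt{k^2-|\xi|^2}\,\frac{d\xi}{(2\pi)^d}=c_d\,S_{\mathcal D}(A)\,k^{d+1}.
$$
This proves (3). ∎

## B) Convex holes in the bulk

In this section $\mathcal D=\mathbb R^d$, and we drop the subscript $\mathcal D$. We prove that every bounded open convex set satisfies
$$
\limsup_{k\to\infty}-k^{-(d+1)}\ln Q(A)\le c_dS(A).\tag{8}
$$

After a translation, $0\in A$. For each $\varepsilon>0$ there is a convex polytope $A'$ with $A\subset A'\subset(1+\varepsilon)A$. Then $Q(A)\ge Q(A')$ and $S(A')\le(1+\varepsilon)^{d+1}S(A)$. It therefore suffices to treat a polytope
$$
A=\{x:\ x\cdot\nu_i<b_i\ \text{for all }i\},\qquad|\nu_i|=1 .
$$
Its inner parallel bodies are $A_t=\{x:x\cdot\nu_i+t\le b_i\text{ for all }i\}$. For $t>0$ they equal $\{h_A\ge t\}$.

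Fix $R$ with $A\subset\{|x|<R\}$. Constants $C$ depend only on $d$ and $R$. We use the unitary transform $\hat f(\xi)=(2\pi)^{-d/2}\int e^{-i\xi\cdot x}f(x)\,dx$, and we write $\xi^2=\sum_l\xi_l^2$ also for complex $\xi$. For $f\in L^2(A)$, the function $\hat f$ is entire and
$$
|\hat f(\xi)|\le\|f\|_1\exp\Big(\sup_{x\in A}x\cdot\operatorname{Im}\xi\Big).\tag{9}
$$

We use the following form of the Phragmén–Lindelöf principle. A bounded holomorphic function on the upper half-plane, continuous up to $\mathbb R\setminus\{0\}$, is bounded by its supremum on that set.

### B.1) Reduction to the Fermi surface

Let $\phi_\xi=(2\pi)^{-d/2}e^{i\xi\cdot x}\mathbf 1_A$. Then $K_A=\int_{|\xi|<k}|\phi_\xi\rangle\langle\phi_\xi|\,d\xi$ is continuously differentiable in $k$ in trace norm. Its norm is less than one, because it is compact and a nonzero entire function cannot vanish for all real $|\xi|>k$. Thus
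$$
-\frac{d}{dk}\ln Q(A)=k^{d-1}\int_{\mathbb S^{d-1}}\kappa_k(\theta)\,d\theta,\tag{10}
$$
where
$$
\kappa_k(\theta)=\langle\phi_{k\theta},(1-K_A)^{-1}\phi_{k\theta}\rangle=\max_{0\ne f\in L^2(A)}\frac{|\hat f(k\theta)|^2}{\ell_k(f)},\qquad\ell_k(f)=\int_{|\xi|>k}|\hat f|^2 .
$$

Let $\pi_\theta$ be the orthogonal projection onto $\theta^\perp$. The central estimate is the following.

**Proposition 2.** *For $k\ge1$ we have $\kappa_k(\theta)\le Ck$. If $\nu_i\cdot\theta\ne0$ for all $i$, then*
$$
\limsup_{k\to\infty}\frac{\kappa_k(\theta)}k\le\frac1{(2\pi)^{d-1}}\int_0^\infty t\,|\pi_\theta A_t|\,dt ,\tag{11}
$$
*where $|\pi_\theta A_t|$ is the $(d-1)$-dimensional volume.*

Let us first deduce (8). Cauchy's formula [16] states that $\int_{\mathbb S^{d-1}}|\pi_\theta A_t|\,d\theta=v_{d-1}|\partial A_t|$ for the convex body $A_t$. The coarea formula gives $\int_0^\infty t\,|\partial A_t|\,dt=S(A)$. The bound $\kappa_k\le Ck$ allows us to apply Fatou's lemma in (10), and (11) holds for almost every $\theta$. Hence
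$$
\limsup_{k\to\infty}\ -k^{-d}\frac d{dk}\ln Q(A)\le\frac{v_{d-1}}{(2\pi)^{d-1}}S(A)=(d+1)\,c_d\,S(A),
$$
where we used $(d+1)v_{d+1}=2\pi v_{d-1}$. Integration in $k$ gives (8). Together with Theorem 1, this proves Theorem 2 for $\mathcal W=\mathbb R^d$.

The next two subsections prove Proposition 2.

### B.2) A priori bounds

**Lemma.** *Let $k\ge1$ and $f\in L^2(A)$. Put $\|f\|_*=\sup\{|\hat f(\xi)|:\xi\in\mathbb R^d,\ |\xi|\ge k\}$. Then*
$$
\|f\|_*^2\le Ck\,\ell_k(f).\tag{12}
$$
*Moreover, if $\xi\in\mathbb C^d$ and $\omega^2=\xi^2-k^2$, then*
$$
|\hat f(\xi)|\le\|f\|_*\exp\big(R\,|\operatorname{Im}\xi|+R\,|\operatorname{Im}\omega|\big).\tag{13}
$$

The proof uses only that $A\subset\{|x|<R\}$.

*Proof of (12).* Fix a unit vector $\theta$ and put $g(s)=\hat f(s\theta)$. For real $s$, the function $\eta\mapsto\hat f(\eta+s\theta)$ on $\theta^\perp$ has its spectrum in a ball of radius $R$. So $|g(s)|^2\le C\int_{\theta^\perp}|\hat f(\eta+s\theta)|^2d\eta$, and therefore
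$$
\int_{|s|>k}|g(s)|^2ds\le C\ell_k(f).
$$

Write $g(s)=g_0(s^2)+s\,g_1(s^2)$ with $g_0,g_1$ entire, and set
$$
U_0(\omega)=g_0(k^2+\omega^2),\qquad U_1(\omega)=(\omega+ik)\,g_1(k^2+\omega^2).
$$
Both functions are entire of exponential type at most $R$. For real $\omega$ and $s=\sqrt{k^2+\omega^2}$,
$$
|U_0(\omega)|^2+|U_1(\omega)|^2=\tfrac12\big(|g(s)|^2+|g(-s)|^2\big).
$$
For $\omega\ge1$ we have $d\omega\le2k\,ds$. Hence $\int_{|\omega|>1}|U_l|^2\le Ck\,\ell_k(f)$ for $l=0,1$.

In particular $U_l\in L^2(\mathbb R)$, so its spectrum lies in $[-R,R]$. Every such function satisfies
$$
\sup_{\mathbb R}|U|^2\le C\int_{\mathbb R}|U|^2\le C'\int_{|\omega|>1}|U|^2,
$$
because the corresponding sine kernel operator on $[-1,1]$ has norm less than one. This bounds $|g(s)|^2$ by $Ck\,\ell_k(f)$ for all real $|s|\ge k$, which is (12).

*Proof of (13).* Write $\xi=p+s\theta$, where $\theta$ is a real unit vector, $p\perp\theta$ is real and $s\in\mathbb C$.

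If $|p|\ge k$, then $|\hat f(p+s\theta)|\le\|f\|_*$ for all real $s$. By (9) and Phragmén–Lindelöf, $|\hat f(\xi)|\le\|f\|_*e^{R|\operatorname{Im}s|}$.

If $|p|<k$, put $q=\sqrt{k^2-|p|^2}$ and
$$
s=\tfrac q2(z+z^{-1}),\qquad\omega=\tfrac q2(z-z^{-1}),\qquad\operatorname{Im}z\ge0,\ z\ne0 .
$$
Every $s\in\mathbb C$ arises in this way. Also $\omega^2=\xi^2-k^2$ and $|\operatorname{Im}s|\le\operatorname{Im}\omega$. By (9), the function $\hat f(p+s\theta)e^{iR\omega}$ of $z$ is bounded in the upper half-plane. For real $z$ its modulus is at most $\|f\|_*$. Phragmén–Lindelöf gives (13). ∎

Inequality (12) already gives $\kappa_k\le Ck$.

### B.3) Scaling limit at the Fermi surface

Fix $\theta$ with $\nu_i\cdot\theta\ne0$ for all $i$. Take a sequence $k\to\infty$ that realizes the upper limit in (11). Choose maximizers $f_k$, normalized so that
$$
\ell_k(f_k)=1/k,\qquad|\hat f_k(k\theta)|^2=\kappa_k(\theta)/k .
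$$
By (12), $\|f_k\|_*\le C$.

*The limit function.* For $\eta$ in the complexification of $\theta^\perp$ and $\omega\in\mathbb C$, with $|\eta|^2+|\omega|^2<k^2$, define
$$
\xi_k(\eta,\omega)=\eta+\sqrt{k^2+\omega^2-\eta^2}\ \theta,\qquad F_k(\eta,\omega)=\hat f_k\big(\xi_k(\eta,\omega)\big),
$$
using the principal square root. Then $\xi_k^2-k^2=\omega^2$, and on compact sets the root equals $k+O(1/k)$.

By (13), the $F_k$ are locally uniformly bounded. Along a subsequence they converge locally uniformly to an entire function $F$. This function is even in $\omega$ and satisfies
$$
|F(\eta,\omega)|\le Ce^{R(|\operatorname{Im}\eta|+|\operatorname{Im}\omega|)} .
$$
The left side of (11) equals $|F(0,0)|^2$.

For real $\eta$ and $\omega>0$, the map $\xi_k$ is injective with values in $\{|\xi|>k\}$. Its Jacobian is $\omega/\sqrt{k^2+\omega^2-\eta^2}$. The normalization of $f_k$ and Fatou's lemma give
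$$
\int_{\theta^\perp}\int_0^\infty|F(\eta,\omega)|^2\,\omega\,d\omega\,d\eta\le1 .\tag{14}
$$

We recall the Paley–Wiener–Schwartz theorem [17, Theorem 7.3.1]. An entire function of $Z$ is the Fourier transform of a distribution supported in a compact convex set $\Sigma$ if and only if it is bounded by a polynomial in $|Z|$ times $\exp(\max_{X\in\Sigma}X\cdot\operatorname{Im}Z)$. Thus
$$
F(\eta,\omega)=\langle u,\ e^{-i(\eta\cdot y+\omega t)}\rangle
$$
for a compactly supported distribution $u(y,t)$ on $\theta^\perp\times\mathbb R$, which is even in $t$. We now locate its support.

*One inequality for each pair of faces.* Take $i,j$ with $\nu_i\cdot\theta>0>\nu_j\cdot\theta$, and set
$$
\lambda=\frac{|\nu_j\cdot\theta|}{\nu_i\cdot\theta+|\nu_j\cdot\theta|},\qquad\nu=\lambda\nu_i+(1-\lambda)\nu_j\in\theta^\perp,\qquad b=\lambda b_i+(1-\lambda)b_j .
$$
We claim that for all real $(\eta,\omega)$ and all $\zeta$ with $\operatorname{Im}\zeta\ge0$,
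$$
|F(\eta+\zeta\nu,\ \omega+\zeta)|\le Ce^{b\operatorname{Im}\zeta}.\tag{15}
$$

To prove this, put $\xi_0=\xi_k(\eta,\omega)$ and $\gamma=1-\nu_i\cdot\nu_j>0$, and define
$$
a_i=\frac{\omega-\xi_0\cdot\nu_j}\gamma,\qquad a_j=\frac{\xi_0\cdot\nu_i-\omega}\gamma .
$$
As $k\to\infty$, both numbers tend to $+\infty$ and $a_i/(a_i+a_j)\to\lambda$. With $\alpha(z)=a_i(z-1)$ and $\beta(z)=a_j(1-z^{-1})$, consider the hyperbola
$$
\xi(z)=\xi_0+\alpha\nu_i+\beta\nu_j,\qquad\omega(z)=\omega+\alpha+\beta .
$$
A direct computation gives
$$
\xi(z)^2-\omega(z)^2-k^2=2\gamma\,(a_j\alpha-a_i\beta-\alpha\beta)=0 .\tag{16}
$$
For real $z\ne0$, the point $\xi(z)$ is therefore real and satisfies $|\xi(z)|\ge k$.

For $\operatorname{Im}z>0$, both $\alpha$ and $\beta$ have positive imaginary part. Hence
$$
x\cdot\operatorname{Im}\xi(z)\le\operatorname{Im}(b_i\alpha+b_j\beta)\qquad\text{for all }x\in A .
$$
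By (9), the function $\hat f_k(\xi(z))\,e^{i(b_i\alpha+b_j\beta)}$ is bounded in the upper half-plane. Phragmén–Lindelöf gives
$$
|\hat f_k(\xi(z))|\le\|f_k\|_*\,e^{\operatorname{Im}(b_i\alpha+b_j\beta)} .\tag{17}
$$

Now take $z=1+\zeta/(a_i+a_j)$. Then $\alpha\to\lambda\zeta$ and $\beta\to(1-\lambda)\zeta$, so that $\pi_\theta\xi(z)\to\eta+\zeta\nu$ and $\omega(z)\to\omega+\zeta$. Since $\xi(z)\cdot\theta=k+O(1)$, identity (16) shows that $\xi(z)=\xi_k(\pi_\theta\xi(z),\omega(z))$ for large $k$. Letting $k\to\infty$ in (17) proves (15).

Put $L(y,t)=y\cdot\nu+t-b$. With $\zeta=i\tau$, inequality (15) says that the Fourier transform of $e^{\tau L}u$ is bounded uniformly in $\tau\ge0$. If $\psi$ is a test function supported in $\{L>0\}$, then $e^{-\tau L}\psi\to0$ in the Schwartz space. Hence
$$
\langle u,\psi\rangle=\langle e^{\tau L}u,\ e^{-\tau L}\psi\rangle\to0\qquad(\tau\to\infty).
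$$
So $u$ vanishes on $\{L>0\}$. Since $u$ is even in $t$, we conclude that
$$
y\cdot\nu+|t|\le b\qquad\text{on }\operatorname{supp}u .\tag{18}
$$

*Recovering the shadows.* The point $y+s\theta$ belongs to $A_{|t|}$ if and only if
$$
-\frac{b_j-|t|-y\cdot\nu_j}{|\nu_j\cdot\theta|}\ \le\ s\ \le\ \frac{b_i-|t|-y\cdot\nu_i}{\nu_i\cdot\theta}
$$
for all pairs $i,j$ as above. Such an $s$ exists exactly when every lower bound is at most every upper bound. For the pair $i,j$ this condition is (18). Therefore
$$
\operatorname{supp}u\subset\Sigma_1,\qquad\text{where}\quad\Sigma_n=\{(y,t)\in\theta^\perp\times\mathbb R^n:\ y\in\pi_\theta A_{|t|}\}.
$$
Each $\Sigma_n$ is compact and convex, being a projection of $\{(x,t):x\cdot\nu_i+|t|\le b_i\text{ for all }i\}$.

*The value at the origin.* The weight in (14) is the radial measure of the plane. Since $F$ is even in $\omega$, the formula
$$
\mathbf F(\eta,\boldsymbol\omega)=F\big(\eta,\sqrt{\boldsymbol\omega^2}\big),\qquad\boldsymbol\omega\in\mathbb C^2,
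$$
defines an entire function of $d+1$ variables. By (14), its squared $L^2$ norm on the real space is at most $2\pi$.

We have $|\sqrt{\boldsymbol\omega^2}|\le|\boldsymbol\omega|$ and
$$
2\big|\operatorname{Im}\sqrt{\boldsymbol\omega^2}\big|^2=|\boldsymbol\omega^2|-\operatorname{Re}\boldsymbol\omega^2\le2|\operatorname{Im}\boldsymbol\omega|^2 .
$$
So the Paley–Wiener–Schwartz bound for $F$ with the set $\Sigma_1$ implies the bound for $\mathbf F$ with the set $\Sigma_2$. The spectrum of $\mathbf F$ thus lies in $\Sigma_2$, whose volume is $2\pi\int_0^\infty t\,|\pi_\theta A_t|\,dt$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$
|F(0,0)|^2\le\frac{|\Sigma_2|}{(2\pi)^{d+1}}\,\|\mathbf F\|_2^2\le\frac1{(2\pi)^{d-1}}\int_0^\infty t\,|\pi_\theta A_t|\,dt .
$$
This is (11), and Proposition 2 is proved. ∎

## C) Method of images and finite boxes

### C.1) Flat walls and wedges: proof of Theorem 2

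Let $A=\tilde A\cap\mathcal W$, and put $h(x)=\operatorname{dist}(x,\mathbb R^d\setminus\tilde A)$. For $x,y\in\overline{\mathcal W}$ and $g\in G$ one has $|x-gy|\ge|x-y|$. Also, since $\tilde A$ is convex and $G$-invariant, $\overline{\mathcal W}\setminus\tilde A$ is the closure of $\mathcal W\setminus\tilde A$. Hence $h=h_A$ on $\mathcal W$, and
$$
S_{\mathcal W}(A)=S(\tilde A)/|G| .
$$

Let $\Pi=|G|^{-1}\sum_{g\in G}(\det g)\,g$ be the projection of $L^2(\mathbb R^d)$ onto the antisymmetric functions. Odd reflection identifies the Dirichlet Laplacian of $\mathcal W$ with the free Laplacian restricted to the range of $\Pi$. This is the method of images. The projection $\Pi$ commutes with the free Laplacian and with every function of $h$. Therefore
$$
Q(\tilde A)=Q_{\mathcal W}(A)\cdot Q',
$$
where $Q'$ is the determinant of $1-K_{\tilde A}$ on the range of $1-\Pi$.

The proofs of (7) and (2) apply without change inside that invariant subspace. They give
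$$
-\ln Q'\ge2\operatorname{Tr}[(1-\Pi)h\Lambda]-O(k^{d+1/2}).
$$
In free space the kernel of $2\Lambda$ is $k^{d+1}J(k(x-y))$, where $J$ is continuous, $J(0)=c_d$ and $J\to0$ at infinity. Each $g\ne1$ fixes only a null set. By dominated convergence,
$$
k^{-(d+1)}\,2\operatorname{Tr}[\Pi h\Lambda]=\frac1{|G|}\sum_{g\in G}\det g\int h(x)\,J\big(k(gx-x)\big)\,dx\ \longrightarrow\ \frac{c_dS(\tilde A)}{|G|}.
$$

The lower limit of $-k^{-(d+1)}\ln Q'$ is thus at least $c_dS(\tilde A)(1-|G|^{-1})$. Subtracting this from (8) gives
$$
\limsup_{k\to\infty}-k^{-(d+1)}\ln Q_{\mathcal W}(A)\le c_dS(\tilde A)/|G|=c_dS_{\mathcal W}(A).
$$
Theorem 1 gives the opposite inequality. ∎

### C.2) Small holes in a box: proof of Theorem 3

Rescale lengths by $1/\delta$. The hole is now the fixed set $A$. The new Fermi wave number, again called $k$, tends to infinity. The rescaled box, again called $\mathcal D$, agrees with $\mathcal W$ in a ball whose radius tends to infinity.

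For $f\in L^2(A)$ with $\|f\|=1$ and $X\in\{\mathcal D,\mathcal W\}$, put
$$
\ell_X(k)=\langle f,\mathbf 1(H_X>k^2)f\rangle .
$$
By finite propagation speed and uniqueness for the wave equation, $\langle f,\cos(t\sqrt{H_X})f\rangle$ is the same in both domains for $|t|\le\tau$. Here $\tau$ is independent of $f$ and tends to infinity.

Fix $\varepsilon\in(0,1)$. Let $\chi$ be the convolution of the indicator of $[-(1+\varepsilon)k,(1+\varepsilon)k]$ with a Gaussian of variance $\sigma^2=\varepsilon k/\tau$:
$$
\chi(s)=\int_{\mathbb R}\frac{\sin((1+\varepsilon)kt)}{\pi t}\,e^{-\sigma^2t^2/2}\cos(st)\,dt .
$$
The Gaussian tail bound gives
$$
\tfrac12\,\mathbf 1(|s|>(1+\varepsilon)k)\le1-\chi(s)\le\mathbf 1(|s|>k)+e^{-\varepsilon k\tau/2}.
$$
The two values of $\langle f,\chi(\sqrt{H_X})f\rangle$ differ only through the times $|t|>\tau$. If $\varepsilon k\tau\ge2$, they differ by at most $e^{-\varepsilon k\tau/2}$. For either ordering $X,Y$ of the two domains we obtain
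$$
\ell_X((1+\varepsilon)k)\le2\,\ell_Y(k)+4e^{-\varepsilon k\tau/2}.\tag{19}
$$

Next apply (12) and (13) to the antisymmetric extension of $f$, and integrate over the real ball $|\xi|\le k$, where $|\operatorname{Im}\omega|\le k$. This gives $\ell_{\mathcal W}(k)\ge e^{-Ck}$ for $k\ge1$.

Since $\tau\to\infty$, the error in (19) can therefore be absorbed. For $k$ and $\tau$ large, uniformly in $f$,
$$
\tfrac14\,\ell_{\mathcal W}((1+\varepsilon)k)\le\ell_{\mathcal D}(k)\le3\,\ell_{\mathcal W}\big(k/(1+\varepsilon)\big).\tag{20}
$$

By the min–max principle, (20) compares the eigenvalues $\mu_1\le\mu_2\le\cdots$ of the three operators $1-K_A$ one by one. By (6), we can choose an integer $n=O(k^d)$ that is at least twice each of the three traces $\operatorname{Tr}K_A$. For each operator we then have $\mu_j\ge\frac12$ for $j>n$, and so
$$
0\le-\sum_{j>n}\ln\mu_j\le2\operatorname{Tr}K_A\le n .
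$$
On the first $n$ eigenvalues, the constants in (20) change the sum of the logarithms by $O(n)$.

Up to $O(k^d)$, the quantity $-\ln Q_{\mathcal D}(A)$ therefore lies between the values of $-\ln Q_{\mathcal W}(A)$ at the wave numbers $k/(1+\varepsilon)$ and $(1+\varepsilon)k$. Apply Theorem 2 and let $\varepsilon\to0$. ∎
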